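\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Much Randomness Does Partial-Monotone Adaptive Submodular Maximization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomness in Partial-Monotone Adaptive Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
Tang and Yuan showed that a random greedy policy maximizes an $m$-adaptive monotone and adaptive submodular function on $n$ items, under a cardinality constraint $k$, within a factor of $m(1-1/e)+(1-m)/e$. That policy uses $\Theta(k\log k)$ random bits. We show that the second term is due entirely to randomness: in the value oracle model, the optimal ratio for deterministic algorithms is exactly $m(1-1/e)$. In particular, no constant ratio is possible for $m=0$, unlike in the non-adaptive problem. We then show that polylogarithmically many random bits recover the whole ratio up to any fixed $\eps>0$. Our main tool is a new sampler, which also yields a pseudorandom generator for \emph{all} nonnegative submodular functions. For fixed relative error, its seed has length $O(\log n\log\log n)$ under the uniform distribution, and polylogarithmic length under product distributions whose marginals are at least $1/\mathrm{poly}(n)$ and bounded away from one. At these points, the multilinear extension can therefore be approximated deterministically, in quasi-polynomial time and with one round of value queries.
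\end{abstract}

\section{Introduction}
In adaptive optimization, a policy selects items one at a time and sees the random state of each item it selects. Think of a physician who orders tests, reads each result, and then decides what to order next. If the utility is adaptive monotone and adaptive submodular, the deterministic greedy policy is a $(1-1/e)$-approximation under a cardinality constraint \cite{golovin2011adaptive}. If a selection can do harm, a random greedy policy still achieves $1/e$ \cite{gotovos2015non,tang2021beyond}. Tang and Yuan \cite{tang2022partial} joined these results through the adaptive monotonicity ratio $m\in[0,1]$. They proved that random greedy achieves
\[\rho(m)=m(1-1/e)+(1-m)/e .\]

That policy draws a fresh lottery before every selection. Is this needed? In the non-adaptive problem it is not. Buchbinder and Feldman \cite{bf2018} derandomized random greedy by maintaining many candidate sets and returning the best one. An adaptive policy cannot copy this method, because it sees a state only after committing to the item. It is also unclear how to reuse random bits. Early selections can reveal the seed, and later marginal utilities depend on those selections. We prove three results.

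\begin{enumerate}
\item The optimal ratio of deterministic algorithms is $m(1-1/e)$, for every $m$ (Theorem \ref{thm:det}). The hardness holds against $2^{n^{1/4}}$ queries, for pointwise submodular functions and an explicit prior with at most $2n$ states per item.
\item For every fixed $\eps>0$, a polynomial-time policy achieves $\rho(m)-\eps$ with $O(\log^7 n\log\log n)$ random bits (Theorem \ref{thm:few}). It does not need to know $m$.
\item Nonnegative submodular functions have an explicit pseudorandom generator with relative error $\eps$ (Theorem \ref{thm:prg}). For example, there is a fixed list of $n^{O(\log\log n)}$ sets on which \emph{every} such function has the same average, up to a factor of $1\pm\eps$, as on all $2^n$ sets.
\end{enumerate}

The last two results rest on one idea. We give the items pseudorandom scores in such a way that any one score can be reset to any value while \emph{all} other scores move only slightly. Marginal utilities are monotone in the selected set, so this property can take the place of independence. Table \ref{tab} compares our policies with earlier ones.

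\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Approximation ratio & Random bits & Monotonicity ratio\\
\hline
\cite{golovin2011adaptive} & $1-1/e$ & $0$ & $m=1$\\
\cite{tang2021beyond} & $1/e$ & $\Theta(k\log k)$ & $m=0$\\
\cite{tang2022partial} & $\rho(m)$ & $\Theta(k\log k)$ & general $m$\\
\hline
this work & $m(1-1/e)$, optimal & $0$ & general $m$\\
this work & $\rho(m)-\eps$ & $O(\log^7 n\log\log n)$ & general $m$\\
\hline
\end{tabular}
\caption{Policies for a cardinality constraint}
\label{tab}
\end{center}
\end{table}

\emph{Additional related work.} The monotonicity ratio of set functions, and the bound $m(1-1/e)$ for non-adaptive greedy, are from \cite{iyer2015,mualem2022}. The multilinear extension \cite{ccpv2011} is normally evaluated by sampling. Recent deterministic algorithms work around this step \cite{bf2025}, and they reach $0.401$ for non-monotone functions over a matroid \cite{chen2026}. We know of no earlier deterministic $(1\pm\eps)$-estimator of the extension that uses subexponentially many value queries.

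Our sampler uses the designs of Nisan and Wigderson \cite{nw1994}, built greedily as in \cite{rrv2002}, but it needs no hard function. The property it provides is an approximate form of the weak negative regression of Qiu and Singla \cite{qs2022}. They showed that the exact form makes the expectation of a submodular function at least its multilinear extension. Charging unproductive batches to a shrinking pool of candidates is a known technique for reducing adaptivity \cite{fmz2019,ekm2021,tang2021partial}.

\section{Preliminaries}

\subsection{Items, States and Policies}
Let $E$ be a set of $n\ge4$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a known prior. A partial realization $\psi$ gives the states of the items in $\mathrm{dom}(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with it. We condition only on partial realizations of positive probability. A policy is a decision tree that may use coins independent of $\Phi$. For a utility function $f:2^E\times O^E\to\mathbb{R}_{\ge0}$, let $f_{avg}(\pi)$ be the expected utility of the set selected by $\pi$. The policy $\pi@\pi'$ selects the union of the sets that $\pi$ and $\pi'$ select in separate runs on the same realization.

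\subsection{Problem Formulation}
Let
\begin{align*}
F(\psi)&=\Ex[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi],\\
\Delta(e\mid\psi)&=\Ex[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)\mid\Phi\sim\psi]-F(\psi).
\end{align*}
Note that $\Delta(e\mid\psi)=0$ for $e\in\mathrm{dom}(\psi)$.

\begin{definition}[\cite{golovin2011adaptive,tang2022partial}]
The function $f$ is \emph{adaptive submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is \emph{$m$-adaptive monotone} if $f_{avg}(\pi@\pi')\ge m f_{avg}(\pi)$ for all policies $\pi,\pi'$.
\end{definition}

Throughout, $f$ is adaptive submodular. A policy is feasible if it never selects more than $k\le n$ items. Let $\pi^{opt}$ be a best feasible policy, and let $\OPT=f_{avg}(\pi^{opt})$.

A \emph{value oracle query} returns $\Delta(e\mid\psi)$ or $f(S,\phi)$ for arguments chosen by the algorithm. The states in a query may be hypothetical. Our policies only ask for $\Delta(e\mid\psi)$ at the current observation.

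\subsection{Additional Notations}
We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $S-e=S\setminus\{e\}$. Given $\psi$, let $\psi+S$ be the random partial realization obtained by also observing $S$. If $S$ is disjoint from $\mathrm{dom}(\psi)$, adding its items one by one gives
\begin{equation}\label{eq:sandwich}
\sum_{e\in S}\Ex\,\Delta(e\mid\psi+(S-e))\le \Ex F(\psi+S)-F(\psi)\le\sum_{e\in S}\Delta(e\mid\psi).
\end{equation}
Take $S$ to be the set of items with negative marginal utility. Since $F\ge0$,
\begin{equation}\label{eq:neg}
\sum_{e\in E}\Delta(e\mid\psi)^-\le F(\psi).
\end{equation}
If $\pi$ ends with the observation $\Psi$, then every further item $e$ has conditional gain at most $\Delta(e\mid\Psi)^+$. Hence
\begin{equation}\label{eq:top}
f_{avg}(\pi^{opt}@\pi)\le f_{avg}(\pi)+\Ex\max_{|S|\le k}\sum_{e\in S}\Delta(e\mid\Psi)^+ .
\end{equation}
We also use an inequality of Lov\'asz \cite{lovasz1983}. For a submodular set function $g$ and any random set $S$,
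\begin{equation}\label{eq:lovasz}
\Ex\, g(S)\ge\int_0^1 g(\{e:\Pr[e\in S]\ge\lambda\})\,d\lambda .
\end{equation}
For $g\ge0$ it implies $\Ex\, g(S)\ge(1-\max_e\Pr[e\in S])\,g(\emptyset)$, as in \cite{bfns2014}.

\section{Deterministic Policies}

The \emph{Adaptive Greedy Policy} \cite{golovin2011adaptive} selects an item of largest marginal utility in each of $k$ rounds. It stops early if no marginal utility is positive.

\begin{theorem}\label{thm:det}
Fix $m\in[0,1]$ and $\eps>0$. On $m$-adaptive monotone and adaptive submodular functions, the Adaptive Greedy Policy achieves the ratio $m(1-1/e)$. No deterministic algorithm that makes at most $2^{n^{1/4}}$ value oracle queries for all large $n$ achieves $m(1-1/e)+\eps$. This holds even if $|O|\le 2n$ and every $f(\cdot,\phi)$ is submodular.
\end{theorem}

\emph{Proof:} Let $V_t$ be the expected utility of greedy after $t$ rounds. By (\ref{eq:top}), $V_{t+1}-V_t\ge(m\OPT-V_t)/k$. Therefore $V_k\ge m(1-1/e)\OPT$.

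For the hardness, we start from a hard monotone function of the kind used by Nemhauser and Wolsey \cite{nw1978}. We then make the algorithm's first selection harmful in every realization that it has not inspected.

\emph{The monotone functions.} Let $k$ be large, $n=k^3$, $Q=2^{n^{1/4}}$, $d=\lceil k^{7/8}\rceil$ and $\lambda=1-1/k$. Then $Q2^{-d}=o(1)$. For integers $0\le x\le k$, put
\[\alpha(x)=\lambda^{\min\{x,d\}}\big(1-(x-d)^+/k\big).\]
This sequence is nonnegative, nonincreasing and convex, and $\alpha(x)\le\lambda^x$. For a set $T$ of $k$ items, define
\begin{align*}
g_T(S)&=\min\{1-\alpha(|S\cap T|)\lambda^{|S\setminus T|},\ 1-d/k\},\\
g_0(S)&=\min\{1-\lambda^{|S|},\ 1-d/k\}.
\end{align*}
Both functions are monotone and submodular, vanish at $\emptyset$, and have marginals at most $1/k$. We have $g_T(T)=1-d/k$. They agree on $S$ unless $|S|<k\ln k$ and $|S\cap T|>d$.

\emph{The prior.} Let $O$ be a prime field with between $n$ and $2n$ elements, and view $E$ as a subset of it. As in Shamir's secret sharing \cite{shamir1979}, let $\Phi(e)$ be the value at $e$ of a uniformly random polynomial of degree less than $d$. There are at least $2^d$ equally likely realizations, and any $d$ states determine the realization.

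\emph{The utility.} Run the algorithm on $f(S,\phi)=g_0(S)$ until its first selection $b$. If it selects nothing, let $b$ be any item. Let $U_0$ contain every realization that, up to this point, was named in a query $f(S,\phi)$ or determined by a query $\Delta(e\mid\psi)$ with $|\mathrm{dom}(\psi)|\ge d$. Then $|U_0|\le Q$. For $g\in\{g_0,g_T\}$, define
\[
f_g(S,\phi)=\begin{cases}
m\,g(S)+(1-m)\min\{g(S),d/k\}&\text{if } b\in S\text{ and }\phi\notin U_0,\\
g(S)&\text{otherwise.}
\end{cases}
\]
The first expression is submodular, and its marginals are at most those of $g$. So the marginal of every $e\ne b$ under $f_g(\cdot,\phi)$ is nonincreasing in $S$. Every pair of items contains such an $e$, so $f_g(\cdot,\phi)$ is submodular.

On sets of size at most $d$ we have $f_g=g$, and $d$ observations determine $\phi$. Hence $\Delta(e\mid\psi)$ equals the marginal of $e$ under $f_g(\cdot,\phi)$ for every possible $\phi\sim\psi$. Thus $f_g$ is adaptive submodular. It is $m$-adaptive monotone because $mg\le f_g\le g$ and $g$ is monotone.

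\emph{The bound.} On $f_{g_0}$, all answers before the first selection are the same as on $g_0$. The algorithm therefore selects $b$ or nothing, and its expected utility is at most
\[m(1-\lambda^k)+d/k+Q2^{-d}=m(1-1/e)+o(1).\]
Now choose $T$ uniformly among the $k$-subsets of $E-b$. For a fixed $S$,
\[\Pr[g_T(S)\ne g_0(S)]\le\Big(\frac{k^2\ln k}{n-1}\Big)^{d+1}\le2^{-d}.\]
For each realization, the run on $f_{g_0}$ and its final utility depend on $g_0$ at no more than $2Q+1$ sets. With probability $1-o(1)$, the run on $f_{g_T}$ is therefore the same and has the same utility. Since $f_{g_T}\le1$, for some $T$ the algorithm earns at most $m(1-1/e)+o(1)$. Selecting $T$ earns $1-o(1)$. $\Box$

\section{Sampling with a Short Seed}\label{sec:sampler}

We first state the property that replaces independence.

\begin{definition}
Let $q\in[0,1/2]^E$, and let $K\ge2$ be a power of two. Random sets $R_0\subseteq\dots\subseteq R_{K+2}\subseteq E$ form a \emph{$(q,K)$-chain} if the following hold.
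\begin{enumerate}
\item[(a)] $(1-1/K)q_e\le\Pr[e\in R_j]\le q_e$ for all $e$ and $j$.\item[(b)] If $q_e>0$, $j\le K+1$, and $h:2^{E-e}\to\mathbb{R}$ is nonincreasing, then
\[\Ex[h(R_j-e)\mid e\in R_j]\ge\max\big\{\Ex\, h(R_{j+1}-e),\ \Ex[h(R_{j+1})\mid e\notin R_{j+1}]\big\}.\]
\end{enumerate}
A \emph{batch} of the chain is $R=R_J$, where $J$ is independent and uniform in $\{1,\dots,K\}$.
\end{definition}

One independent sample with marginals $q$, used for every $R_j$, is a chain. Deleting a fixed set of items from a chain, and setting their $q_e$ to zero, gives a chain again.

\begin{lemma}\label{lem:sampler}
Let $r\ge1$ be an integer, and suppose that every nonzero $q_e$ is at least $2^{-r}$. A $(q,K)$-chain can be generated in time $\mathrm{poly}(n,r,K)$ from $O(r^3K^4\log n\cdot\log(rK\log n))$ fair bits.
\end{lemma}

\emph{Proof:} Let $a=2\lceil\log_2n\rceil$. Let $w$ be the least power of two with $w\ge10rK^2a$, and let $u=\lceil3w/a\rceil$.

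We first give each item a word $c_e\in\{1,\dots,u\}^w$ so that any two words agree in at most $a$ positions. Choose the words one at a time. For a uniformly random new word, the expected sum of $2^{\text{(number of agreements)}}$ over the earlier words is at most
\[n(1+1/u)^w\le n\exp(a/3)\le2^a.\]
The method of conditional expectations finds a word whose sum is at most $2^a$. This step uses no random bits.

The seed is a uniformly random table $z:\{1,\dots,w\}\times\{1,\dots,u\}\to\mathbb{Z}_w^r$. It takes $wur\log_2w$ bits, which is within the stated bound. Let
\[X_e=\sum_{i=1}^w z(i,c_e(i))\in\mathbb{Z}_w^r .\]
The score $\sigma_e$ is the largest cyclic distance from $0$ of a coordinate of $X_e$. Since $X_e$ is uniform, $\Pr[\sigma_e\le\theta]=((2\theta+1)/w)^r$ for integers $0\le\theta<w/2$. For $q_e>0$, let $\theta_e$ be the largest integer with $2\theta_e+1\le wq_e^{1/r}$. Define
\[R_j=\{e: q_e>0,\ \sigma_e\le\theta_e-(K+2-j)a\}.\]

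The upper bound in (a) is immediate. Since $q_e^{1/r}\ge1/2$,
\[2(\theta_e-(K+2)a)+1\ge wq_e^{1/r}-5Ka\ge wq_e^{1/r}\Big(1-\frac1{rK}\Big).\]
Dividing by $w$ and taking $r$-th powers gives the lower bound.

For (b), fix $e$ and any $x,x'\in\mathbb{Z}_w^r$. Write the $\ell$-th coordinate of $x'-x$ as $s_\ell\in\{0,\dots,w-1\}$. Form $z'$ from $z$ by adding $1$ to coordinate $\ell$ of the cells $(i,c_e(i))$ with $i\le s_\ell$, for every $\ell$. This is a bijection from the tables with $X_e=x$ to the tables with $X_e=x'$.

Any other item reads at most $a$ of the changed cells, so its score moves by at most $a$. Therefore $R_j(z)-e\subseteq R_{j+1}(z')-e$, and
\[\Ex[h(R_j-e)\mid X_e=x]\ge\Ex[h(R_{j+1}-e)\mid X_e=x'] .\]
The events $e\in R_j$ and $e\notin R_{j+1}$ depend only on $X_e$. Averaging over $x$ and $x'$ proves (b). $\Box$

\medskip
The next lemma shows that a batch gains nearly as much as the weighted marginal utilities that remain after it. An independent sample has the same property.

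\begin{lemma}\label{lem:batch}
Fix $\psi$. Suppose that $q$ vanishes on $\mathrm{dom}(\psi)$ and that $q_e\le\delta\le1/2$ for all $e$. Let $R$ be a batch of a $(q,K)$-chain that is independent of $\Phi$. Put
\[P=\sum_eq_e\Delta(e\mid\psi)^+,\qquad Z=2P+\delta F(\psi),\qquad\kappa=3/K+2\delta .\]
Then
\begin{equation}\label{eq:batch}
\sum_eq_e\Ex\,\Delta(e\mid\psi+R)-\kappa Z\le\Ex F(\psi+R)-F(\psi)\le\sum_eq_e\Delta(e\mid\psi)+\kappa Z .
\end{equation}
Moreover, for $0\le j\le K$,
\begin{equation}\label{eq:crude}
\Ex F(\psi+R_j)-F(\psi)\ge\frac12\sum_eq_e\Ex\,\Delta(e\mid\psi+R_{j+1})^+-2\delta\,\Ex F(\psi+R_{j+1}).
\end{equation}
\end{lemma}

\emph{Proof:} Let $q_e>0$. For each fixed realization, $h(S)=\Delta(e\mid\psi+S)$ is nonincreasing on the subsets of $E-e$. Apply (b) to the lower bound in (\ref{eq:sandwich}), and recall that a selected item has marginal utility zero. We get
\begin{equation}\label{eq:core}
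\Ex F(\psi+R_j)-F(\psi)\ge\sum_e\frac{\Pr[e\in R_j]}{\Pr[e\notin R_{j+1}]}\,\Ex\,\Delta(e\mid\psi+R_{j+1}).
\end{equation}
By (a), the coefficient of $e$ lies between $(1-1/K)q_e$ and $(1+2\delta)q_e$. Together with (\ref{eq:neg}), this gives (\ref{eq:crude}).

Let $D_j=\sum_eq_e\Ex\,\Delta(e\mid\psi+R_j)$. By (\ref{eq:sandwich}), $\Ex F(\psi+R_j)\le F(\psi)+P$. Hence (\ref{eq:neg}) gives
\[\sum_eq_e\Ex\,|\Delta(e\mid\psi+R_j)|\le P+\delta(F(\psi)+P)\le Z .\]
So $|D_j|\le Z$, and the right side of (\ref{eq:core}) is at least $D_{j+1}-(1/K+2\delta)Z$. Over $j=1,\dots,K$, the averages of $D_{j+1}$ and $D_j$ differ by at most $2Z/K$. This proves the lower bound in (\ref{eq:batch}).

By (\ref{eq:sandwich}), (a) and (\ref{eq:neg}), the gain is at most $\sum_eq_e\Delta(e\mid\psi)+\delta F(\psi)/K$. This proves the upper bound. $\Box$

\section{Policies with Few Random Bits}

We now describe the \emph{Short-Seed Greedy Policy} $\pi^{ssg}$. Fix $\eps\in(0,1/25]$, and let $W=\max_e\Delta(e\mid\emptyset)^+\le\OPT$. If $W=0$, selecting nothing is optimal, so assume $W>0$. Set
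\begin{gather*}
C=\lceil\log_{1+\eps}(k/\eps)\rceil,\qquad \Lambda=(C+1)(1+\ln n),\qquad H=\lceil\Lambda/\eps\rceil,\\
L=\lceil H(1+\lceil\log_2k\rceil)/\eps\rceil,\qquad\delta=(1-2\eps)/L .
\end{gather*}
Let $K$ be the least power of two with $K\ge\eps^{-3}$. Then $\delta\le\delta\Lambda\le\eps^2$ and $\kappa\le\eps$.

The policy rounds marginal utilities to the levels $\tau_i=W(1+\eps)^{-i}$, $0\le i\le C$. Let $v_e(\psi)$ be the largest level that is at most $\Delta(e\mid\psi)$, or $0$ if there is none. Let $y_e(\psi)$ be the probability that $e$ would be among the $k$ items of largest $v$ if ties were broken uniformly, except that $y_e(\psi)=0$ when $v_e(\psi)=0$. This vector is computed without randomness. Its entries sum to at most $k$, its nonzero entries are at least $1/n$, and $y_e$ is a nondecreasing function of $v_e$. Algorithm \ref{alg} gives the policy.

\begin{algorithm}[t]
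\caption{Short-Seed Greedy Policy $\pi^{ssg}$, for $k\ge L/\eps^3$}
\label{alg}
\begin{algorithmic}[1]
\STATE $\psi^0=\emptyset$
\FOR{$t=0,\dots,L-1$}
\STATE $q=\delta\,y(\psi^t)$
\STATE draw a batch $R$ of a $(q,K)$-chain by Lemma \ref{lem:sampler}, using fresh bits
\STATE let $S=R$ if $|R|\le k/L$, and $S=\emptyset$ otherwise
\STATE select $S$ and observe $\psi^{t+1}=\psi^t+S$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $k<L/\eps^3$, then $\pi^{ssg}$ instead runs the random greedy policy. That policy makes $k$ uniform choices among $k$ options and has ratio $\rho(m)$ \cite[Theorem 1]{tang2022partial}. We simulate each choice with $\lceil\log_2(k^2/\eps)\rceil$ bits, so that each option has probability at least $(1-\eps/k)/k$.

\begin{theorem}\label{thm:few}
If $f$ is adaptive submodular and $m$-adaptive monotone, then $\pi^{ssg}$ is feasible and $f_{avg}(\pi^{ssg})\ge(\rho(m)-32\eps)\OPT$. For fixed $\eps$, it runs in polynomial time, makes $O(n\log^3n)$ value oracle queries, and uses $O(\log^7n\log\log n)$ random bits.
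\end{theorem}

\emph{Proof:} Feasibility is clear. We have $L=O(\log^3n)$, and Lemma \ref{lem:sampler} is applied with $r=\lceil\log_2(n/\delta)\rceil=O(\log n)$. This gives the resource bounds.

If $k<L/\eps^3$, every sequence of choices keeps at least a $1-\eps$ fraction of its probability. Since $f\ge0$, the ratio is at least $(1-\eps)\rho(m)$.

Assume from now on that $k\ge L/\eps^3$. Let $\pi_t$ run the first $t$ rounds, and let $V_t=f_{avg}(\pi_t)\le\OPT$. Define
\[B_t=\sum_ey_e(\psi^t)v_e(\psi^t),\qquad b_t=\Ex B_t .\]
Here $B_t$ is the sum of the $k$ largest rounded marginals, so it is nonincreasing along every run. We first bound the harm done to the optimal policy, by extending the argument of \cite[Lemma 1]{tang2022partial} to batches.

\begin{lemma}\label{lem:harm}
Let $u_t=m+(1-m)(1-\delta)^t$. Then $(1+\eps)b_t\ge(u_t-\eps)\OPT-V_t$.
\end{lemma}

\emph{Proof:} Let $U_t=f_{avg}(\pi^{opt}@\pi_t)$. Condition on the runs of $\pi^{opt}$ and $\pi_t$, and let $\chi$ be the union of their observations. The set function $S\mapsto\Ex F(\chi+S)$ is submodular. The next selected set is conditionally independent of $\Phi$, and its marginals are at most $\delta$.

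Apply (\ref{eq:lovasz}) and remove the conditioning. For $\lambda>\delta$, the level set is empty. For $\lambda\le\delta$, it is determined by $\psi^t$, so the integrand has expectation $f_{avg}(\pi^{opt}@\pi')\ge m\OPT$ for some policy $\pi'$. Hence
\[U_{t+1}\ge(1-\delta)U_t+\delta m\OPT,\]
and $U_t\ge u_t\OPT$ by induction. Since $\tau_C\le\eps W/k$, inequality (\ref{eq:top}) gives $U_t\le V_t+(1+\eps)b_t+\eps\OPT$. $\Box$

\medskip
We next show that discarding oversized batches costs little.

\begin{lemma}\label{lem:round}
For every $t<L$,
\[V_{t+1}-V_t\ge\delta\,\Ex\sum_ey_e(\psi^t)\Delta(e\mid\psi^{t+1})-14\eps\delta b_t-6\eps\delta\OPT.\]
\end{lemma}

\emph{Proof:} Condition on $\psi=\psi^t$, and use the notation of Lemma \ref{lem:batch}. Let $\mu=\sum_eq_e\le(1-2\eps)k/L$. By (a) and (b), $\Pr[e,e'\in R_{K+1}]\le q_eq_{e'}$ for $e\ne e'$. Hence
\[\mathrm{Var}\,|R_{K+1}|\le\mu+2\mu^2/K\le3\eps^3(k/L)^2 .\]
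By Chebyshev's inequality, $|R_{K+1}|\ge(1-\eps)k/L$ has probability at most $3\eps$.

Let $\mathcal{D}$ be the event that $R$ is discarded. It implies $|R-e|\ge(1-\eps)k/L$ for every $e$. Using nestedness and (b), we obtain
\[\Pr[\mathcal{D}]\le3\eps,\qquad\Pr[\mathcal{D},\,e\in R]\le3\eps q_e .\]
By (\ref{eq:sandwich}), it follows that $\Ex F(\psi+S)\ge\Ex F(\psi+R)-3\eps P$. By (\ref{eq:neg}) and (\ref{eq:sandwich}),
\[\sum_eq_e\Ex[\Delta(e\mid\psi+S)-\Delta(e\mid\psi+R)]\le3\eps P+\delta\,\Ex[\mathbf 1_{\mathcal D}F(\psi+R)]\le3\eps Z .\]
Combining these bounds with (\ref{eq:batch}) gives
\[\Ex F(\psi+S)-F(\psi)\ge\sum_eq_e\Ex\,\Delta(e\mid\psi+S)-6\eps Z .\]
Finally, $Z\le2(1+\eps)\delta B_t+\delta F(\psi)$. Taking expectations proves the lemma. $\Box$

\medskip
We return to the theorem. Let $\ell_t$ be the expected sum of $y_e(\psi^t)v_e(\psi^t)$ over the items whose rounded marginal falls in round $t$. This includes the selected items. Let $\nu_t=\Ex\sum_ey_e(\psi^t)\Delta(e\mid\psi^{t+1})^-$. Lemma \ref{lem:round} implies
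\begin{equation}\label{eq:rec}
V_{t+1}-V_t\ge\delta\big((1-14\eps)b_t-\ell_t-\nu_t-6\eps\OPT\big).
\end{equation}

An item contributes to $\nu_t$ only in the round where its marginal utility turns negative. After that, it is never selected and its marginal utility does not increase. By (\ref{eq:neg}) at $\psi^L$,
\begin{equation}\label{eq:nu}
\sum_t\nu_t\le V_L\le\OPT .
\end{equation}

To bound $\ell_t$, let $N_i^t$ count the items with $v_e(\psi^t)\ge\tau_i$. An item at level $\tau_i$ has $y_ev_e\le B_t/N_i^t$, because each of these $N_i^t$ items contributes at least as much to $B_t$. At most $N_i^t-N_i^{t+1}$ items fall from this level in round $t$. Along every run,
\[\sum_{t:N_i^t>0}\frac{N_i^t-N_i^{t+1}}{N_i^t}\le1+\ln n .\]
Summing over the levels gives $\sum_{t\ge s}\ell_t\le\Lambda b_s$ for every $s$.

Since $b_0\le k\OPT$, some $s\in\{0,H,\dots,H\lceil\log_2k\rceil\}$ satisfies $b_s\le\OPT$ or $b_{s+H}\ge b_s/2$. Fix such an $s$, and note that $s+H\le\eps L$. In both cases,
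\begin{equation}\label{eq:ell}
\sum_{t=s}^{L-1}\ell_t\le\Lambda\OPT+2\eps\sum_{t=s}^{L-1}b_t .
\end{equation}

Multiply (\ref{eq:rec}) by $\omega_t=(1-\delta)^{L-1-t}\in[1/3,1]$, and sum from $s$ to $L-1$. By (\ref{eq:nu}) and (\ref{eq:ell}),
\[\sum_{t=s}^{L-1}\omega_t(V_{t+1}-V_t)\ge\delta\sum_{t=s}^{L-1}\omega_t(1-20\eps)b_t-7\eps\OPT .\]
Since $1-20\eps\ge(1-21\eps)(1+\eps)$, Lemma \ref{lem:harm} gives $(1-20\eps)b_t\ge(u_t-22\eps)\OPT-V_t$. The sum of $\omega_t(V_{t+1}-(1-\delta)V_t)$ telescopes to at most $V_L$. Therefore
\begin{align*}
\frac{V_L}{\OPT}&\ge\delta\sum_{t=s}^{L-1}\omega_tu_t-29\eps\\
&\ge m\big(1-(1-\delta)^L\big)+(1-m)\delta L(1-\delta)^{L-1}-30\eps\\
&\ge\rho(m)-32\eps .
\end{align*}
The second inequality uses $\delta s\le\eps$, and the third uses $\delta L=1-2\eps$. $\Box$

\section{The Multilinear Extension}

Let $g:2^E\to\mathbb{R}_{\ge0}$ be submodular, and write $g(e\mid S)=g(S\cup\{e\})-g(S)$. Its multilinear extension $G(x)$ is the expected value of $g$ on a set that contains each $e$ independently with probability $x_e$. We show that a union of a random number of batches can replace that set.

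\begin{theorem}\label{thm:prg}
Let $\eps,p\in(0,1/2]$, and let every coordinate of $x$ lie in $\{0\}\cup[p,1-\eps]$. In time $\mathrm{poly}(n,1/\eps,\log(1/p))$, and from
\[\mathrm{poly}(1/\eps)\cdot\log^3(1/p)\cdot\log n\cdot\log\log(n/p)\]
fair bits, one can generate a random set $S$ such that every nonnegative submodular function $g$ satisfies
\[|\Ex\, g(S)-G(x)|\le\eps\,G(x).\]
\end{theorem}

\emph{Proof:} Let $K=\mathrm{poly}(1/\eps)$ be a sufficiently large power of two. Set
\[L=K^2,\qquad\beta=\ln(1/\eps),\qquad\delta=\beta/L,\qquad q_e=1-(1-x_e)^{1/L}.\]
Every nonzero $q_e$ lies in $[p/L,\delta]$, and we may assume $\kappa\le1/4$. The generator chooses $t$ uniformly from $\{L-K+1,\dots,L\}$. It outputs the union of $t$ independent batches from Lemma \ref{lem:sampler}, with $r=\lceil\log_2(L/p)\rceil$. This meets the resource bounds.

Call an independent sample with marginals $q$ a \emph{true batch}. Let $S_{ij}$ be the union of $i$ generated batches and $j$ true batches, all independent. Define
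\[A_{ij}=\Ex\, g(S_{ij}),\quad D_{ij}=\sum_eq_e\Ex\, g(e\mid S_{ij}),\quad P_{ij}=\sum_eq_e\Ex\, g(e\mid S_{ij})^+ .\]
Then $A_{0L}=G(x)$, and $P_{ij}$ is nonincreasing in both indices. We may view $g$ as an adaptive submodular function with a single realization. Lemma \ref{lem:batch} then applies whenever a batch of either kind is added to a fixed set, after deleting the items of that set from the chain.

\emph{Step 1: all relevant values are comparable to $G(x)$.} A union $Y$ of at most $L$ true batches has marginals at most $1-\eps$. By (\ref{eq:lovasz}), $\Ex\, g(T\cup Y)\ge\eps g(T)$ for every fixed $T$. In particular, $A_{0j}\le G(x)/\eps$ for $j\le L$.

For true batches, (\ref{eq:crude}) gives $A_{0j}-A_{0,j-1}\ge P_{0j}/2-2\delta A_{0j}$. Summing over $j$ yields $LP_{0L}\le(2+4\beta/\eps)G(x)$. Let $T$ be any random set with $\Pr[e\in T]\le Lq_e$ for all $e$, and take $S_{0L}$ independent of it. Then
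\[\eps\,\Ex\, g(T)\le\Ex\, g(T\cup S_{0L})\le G(x)+LP_{0L}.\]
Hence $\Ex\, g(T)\le M$, where $M=(3+4\beta/\eps)G(x)/\eps$. This covers every set of a chain and every $S_{ij}$ with $i+j\le L$.

\emph{Step 2: marginals are small after many batches.} Apply (\ref{eq:crude}) at the empty set for $j=0,\dots,K-1$. It gives $P_{10},P_{01}\le4M$.

Now add $t\le L$ batches of either kind in a fixed order, and index the quantities by the number added so far. By (\ref{eq:batch}), (\ref{eq:neg}) and $\kappa\le1/4$,
\[A_{s+1}-A_s\ge P_{s+1}-P_s/2-2\delta M .\]
Summing over $s=1,\dots,t-1$ gives $(t-1)P_t\le(6+4\beta)M$. If $L-K\le t\le L$, then $t-1\ge L/2$. So, whenever $L-K\le i+j\le L$,
\begin{equation}\label{eq:zstar}
|D_{ij}|\le2P_{ij}+\delta A_{ij}\le Z^*,\qquad\text{where } Z^*=(24+17\beta)M/L .
\end{equation}

\emph{Step 3: exchanging the batches.} Let $L-K\le i+j<L$. Use the lower bound of (\ref{eq:batch}) for one kind of batch and the upper bound for the other. With (\ref{eq:zstar}), this gives
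\[D_{i+1,j}-D_{ij}-2\kappa Z^*\le A_{i+1,j}-A_{i,j+1}\le D_{ij}-D_{i,j+1}+2\kappa Z^* .\]
Sum over all such pairs $(i,j)$. There are at most $KL$ of them. The middle terms telescope along each line $i+j=t-1$ to $A_{t0}-A_{0t}$. The differences on the left telescope for each of the $L$ values of $j$, and those on the right for each of the $L$ values of $i$. Dividing by $K$ gives
\[\bigg|\frac1K\sum_{t=L-K+1}^{L}(A_{t0}-A_{0t})\bigg|\le2LZ^*\Big(\frac1K+\kappa\Big).\]
By (\ref{eq:batch}) and (\ref{eq:zstar}), we also have $|A_{0t}-A_{0L}|\le2KZ^*$ for these $t$. Since $L=K^2$,
\[|\Ex\, g(S)-G(x)|\le LZ^*(4/K+2\kappa).\]
Here $LZ^*\le\mathrm{poly}(1/\eps)\,G(x)$ with a polynomial that does not depend on $K$, and $\kappa=3/K+2\beta/K^2$. A large enough $K=\mathrm{poly}(1/\eps)$ completes the proof. $\Box$

\medskip
Enumerating the seeds gives a deterministic estimator.

\begin{corollary}
Fix $\eps\in(0,1/2]$, and let $x$ be as in Theorem \ref{thm:prg}. Then $G(x)$ can be computed deterministically within a factor of $1\pm\eps$ from a list of value queries that does not depend on $g$. The time and the number of queries are $n^{O(\log\log n)}$ for constant $p$, and $\exp(O(\log^4n\log\log n))$ for $p=1/\mathrm{poly}(n)$.
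\end{corollary}

\section{Conclusion}
The two terms of $m(1-1/e)+(1-m)/e$ have different sources. The first is exactly what deterministic algorithms can achieve. The second needs randomness, but only polylogarithmically many bits. The sampler behind this result also derandomizes the evaluation of the multilinear extension in quasi-polynomial time.

Three questions remain open. We have not determined what a bounded or logarithmic number of random bits achieves. Our hardness result does not cover a stronger oracle that returns conditional expected utilities of whole sets. We also do not know whether the factor $\log\log n$ in the seed length of the generator can be removed.

\end{document}
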